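\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Borel Distribution is Extremal for Percolation Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
Consider Bernoulli bond percolation on an infinite, connected, locally finite, vertex-transitive graph, at density $\lambda p_c\leq1$ with $\lambda\geq1$. We prove that the size of a cluster stochastically dominates the Borel distribution with parameter $\lambda$, and that no larger distribution has this property for all such graphs. In particular, a critical cluster has at least $n$ vertices with probability at least $\sqrt{2/(\pi n)}$, for every $n$. This critical bound also holds for the FK--Ising model on $\mathbb{Z}^d$, $d\geq2$. Below $p_c$, the size of a Bernoulli cluster is smaller in the convex order than the Borel distribution with the same mean. There we obtain a tail bound which is optimal up to an absolute constant, and a total variation bound involving only two moments.
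\vspace{12pt}

\section{Introduction}

Let $Z_\lambda$ be the total progeny of a Galton--Watson process with one ancestor and Poisson offspring of mean $\lambda$. Its law is the Borel distribution, with mass function
\[
q(j)=\PP(Z_\lambda=j)=\frac{e^{-\lambda j}(\lambda j)^{j-1}}{j!}\,,\qquad j\in\mathbb{N}=\{1,2,\ldots\}\,.
\]
We allow every $\lambda>0$. The remaining mass $\rho(\lambda)=\PP(Z_\lambda=\infty)$ is zero for $\lambda\leq1$, and is the positive root of $1-\rho=e^{-\lambda\rho}$ for $\lambda>1$. For $\lambda<1$ the mean is $(1-\lambda)^{-1}$ and the variance is $\lambda(1-\lambda)^{-3}$.

Now take an infinite, connected, locally finite, vertex-transitive graph, and declare its edges open independently with probability $p$. Let $C$ be the open cluster of a fixed vertex, $\theta(p)=\PP_p(|C|=\infty)$, and $p_c=\sup\{p:\theta(p)=0\}$. Branching processes usually enter this subject as limits or upper bounds for $C$, with a parameter read off from the degree. Such a comparison says little near $p_c$ on a graph such as $\mathbb{Z}^d$, where the branching process is already supercritical.

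In this paper we show that, when its parameter is chosen differently, the Borel distribution is extremal among all such cluster-size distributions. Our main result is that, for $1\leq\lambda\leq1/p_c$,
\begin{equation}\label{eq:main}
\PP_{\lambda p_c}(|C|\geq n)\geq\PP(Z_\lambda\geq n)\qquad\mbox{for all }n\in\mathbb{N}\cup\{\infty\}\,.
\end{equation}
Regular trees of large degree show that the right-hand side cannot be increased for any $\lambda$ or $n$. At $\lambda=1$ we obtain
\begin{equation}\label{eq:crit}
\PP_{p_c}(|C|\geq n)\geq\sqrt{\frac{2}{\pi n}}\qquad\mbox{for all }n\in\mathbb{N}\,.
\end{equation}

Mean-field lower bounds for $\EE_p|C|$ and for $\theta(p)$ are known on every transitive graph; see Section 1.1 of \cite{hutchcroft22}. For the critical volume, the classical result is that of Aizenman and Barsky \cite{ab87}, who proved that $\EE_{p_c}[1-e^{-h|C|}]\geq c\sqrt{h}$ for small $h$. This bounds the tail on average, and bounds its exponent if that exists, but it does not give a bound of order $n^{-1/2}$ at each $n$. Such a bound is known under further hypotheses, notably the triangle condition \cite{ba91,hutchcroft22}. To our knowledge (\ref{eq:crit}) is new even with a constant depending on the graph. We also prove it for the critical FK--Ising model on $\mathbb{Z}^d$, $d\geq2$. For that model, Theorem 1.9 of \cite{egps25} gives a lower bound of order $n^{-1/2}$ for $d>6$, and of order $(n\log n)^{-1/2}$ for $d=6$.

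At $n=\infty$, (\ref{eq:main}) says that $\theta(p)\geq\rho(p/p_c)$. The argument does not assume the sharpness of the phase transition \cite{menshikov86,ab87}, and gives a short proof of it. A variant strictly improves the bound $\theta(p)\geq(p-p_c)/(p(1-p_c))$ of Duminil-Copin and Tassion \cite{dct16,dct16b} for $p_c<p<1$, by a factor which tends to 2 as $p\downarrow p_c$.

Away from $p_c$ we may instead match the parameter to the cluster itself. If $0<\theta(p)<1$, then $|C|$ dominates the Borel distribution with the same mass at infinity. If $1<\chi=\EE_p|C|<\infty$, then
\begin{equation}\label{eq:cx}
\EE_p\phi(|C|)\leq\EE\phi(Z_{1-1/\chi})\qquad\mbox{for all convex }\phi\,.
\end{equation}
For $\phi(x)=x^2$ this is the tree-graph bound $\EE_p|C|^2\leq\chi^3$ of Aizenman and Newman \cite{an84}. For higher powers it gives the best possible moment bounds in terms of $\chi$.

Our starting point is the work of Daly and Shneer \cite{ds19}. They compare a random variable with the Borel distribution of the same mean, and derive concentration bounds for the latter, from a representation of the size-biased Borel law (see also \cite{aldous98}). Written in terms of mass functions, their representation is the Abel-type identity
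\begin{equation}\label{eq:abel}
\sum_{i=1}^{j-1}q(i)q(j-i)=\frac{2(j-1)}{\lambda j}\,q(j)\,.
\end{equation}
Both sides are constant multiples of $e^{-\lambda j}\lambda^{j-2}$, so this holds for all $\lambda>0$. We use it to prove a convexity property of Borel distribution functions. We then reveal the cluster one edge at a time and follow the conditional expectation of its final size. Opening an edge raises this expectation by at most the mean size of a whole cluster, and convexity shows that the extreme case is the branching process, in which the full amount is gained every time.

The comparison is in the tradition of Hoeffding \cite{hoeffding56} and, for martingales, Bentkus \cite{bentkus04}. Poisson counterparts of our subcritical results, under negative dependence, are in \cite{barbour92,daly16}. Martingales built from the number of active vertices in an exploration are standard \cite{np10}. Vanneuville \cite{vanneuville23} proves sharpness by a different stochastic comparison, which also rests on bounding the influence of each edge examined.

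Section \ref{sec:comparison} gives the comparison theorems for sums of dependent indicators. In Section \ref{sec:perc} we apply them to clusters, first on arbitrary graphs with independent edges, and prove (\ref{eq:main}) as Theorem \ref{thm:main}. Section \ref{sec:conc} contains the approximation and concentration bounds. We leave open whether the $d$-regular tree has the stochastically smallest critical cluster among infinite connected transitive graphs of degree $d$, and whether (\ref{eq:crit}) holds for random-cluster models with cluster weight strictly between 1 and 2.

\section{Borel comparisons for sums of indicators}\label{sec:comparison}

The results of this section are Theorems \ref{thm:lower}, \ref{thm:super} and \ref{thm:convex} below. We first collect the properties of the Borel distribution that they need.

Fix $\lambda>0$, and write $Z=Z_\lambda$ and $\rho=\rho(\lambda)$. Let $(S_r)_{r\geq0}$ be a compound Poisson process of rate 1, independent of $Z$, whose jumps are distributed as $Z$ (and so may be infinite). By the branching property, $Z\stackrel{d}{=}1+S_\lambda$. Let $h$ be bounded, or Lipschitz if $\lambda<1$, and put $u(t,r)=\EE h(t+S_r)$. With primes denoting derivatives in $r$,
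\begin{equation}\label{eq:key}
u(t,r)+u'(t,r)=\EE h(t+S_r+Z)=u(t+1,r+\lambda)\,.
\end{equation}
In particular, the functions $F_k(r)=\PP(S_r\leq k)$, which vanish for $k<0$, satisfy
\begin{equation}\label{eq:keyF}
F_k(r)+F_k'(r)=F_{k-1}(r+\lambda)\,,\qquad k\in\mathbb{Z}\,.
\end{equation}
For $n\in\mathbb{N}$ we have $F_{n-1}(0)=1$ and $F_{n-1}(\lambda)=\PP(Z\leq n)$.

\begin{lemma}\label{lem:convex}
If $\lambda\geq1$, then $F_k''+\rho F_k'\geq0$ for every $k$. In particular, $F_k$ is convex.
\end{lemma}
\begin{proof}
Let $g(z)=\sum_{j\geq1}q(j)z^j$, so that $g(1)=1-\rho$. For $|z|<1$ we have $\sum_kF_k(r)z^k=e^{-r(1-g(z))}/(1-z)$, and hence
\[
\sum_{k\geq0}\left(F_k''(r)+\rho F_k'(r)\right)z^k=\frac{(1-g(z))(1-\rho-g(z))}{1-z}\,e^{-r(1-g(z))}\,.
\]
The exponential has non-negative coefficients, so it is enough to show that the fraction does too. By (\ref{eq:abel}), its numerator equals
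\[
1-\rho-\sum_{j\geq1}b_jz^j\,,\qquad\mbox{where }b_j=\left(2-\rho-\frac{2(j-1)}{\lambda j}\right)q(j)\,.
\]
Since $\lambda=\sum_{i\geq0}\rho^i/(i+1)\geq\sum_{i\geq0}(\rho/2)^i=2/(2-\rho)$, every $b_j$ is non-negative. The numerator vanishes at $z=1$, so the coefficient of $z^k$ in the fraction is $\sum_{j>k}b_j\geq0$. Convexity follows because $F_k'\leq0$.
\end{proof}

Now let $I_1,I_2,\ldots$ be indicator random variables, with any dependence, and set
\[
N_s=1+I_1+\cdots+I_s\,,\qquad W=\lim_{s\to\infty}N_s\,,\qquad p_s=\PP(I_s=1\,|\,\FF_{s-1})\,,
\]
where $\FF_s=\sigma(I_1,\ldots,I_s)$. For a martingale $(M_s)$ in this filtration, let $M_s^0$ and $M_s^1$ be the $\FF_{s-1}$-measurable values which $M_s$ takes when $I_s=0$ and when $I_s=1$. If $p_s\in\{0,1\}$ we take both to be $M_{s-1}$. Thus $M_{s-1}=p_sM_s^1+(1-p_s)M_s^0$.

Our main hypothesis concerns $M_s=\EE[W|\FF_s]$. It is that, for a finite constant $\chi$,
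\begin{equation}\label{eq:hyp}
\EE W\leq\chi\qquad\mbox{and}\qquad0\leq M_s^1-M_s^0\leq\chi\quad\mbox{for all }s\,.
\end{equation}
Under (\ref{eq:hyp}) we put $Y_s=(M_s-N_s)/\chi\geq0$ and $\alpha_s=(M_s^1-M_s^0)/\chi\in[0,1]$. When considering a single step $s$ we write $p=p_s$, $\alpha=\alpha_s$, $t=N_{s-1}$ and $x=(M_s^0-t)/\chi\geq0$. A step with $p=0$ changes neither $N$ nor $Y$, and may be ignored. If $p>0$, then $x+\alpha-1/\chi\geq0$ and
\begin{equation}\label{eq:step}
Y_{s-1}=x+p\alpha\,,\qquad
(N_s,Y_s)=\begin{cases}(t,\,x)&\mbox{if }I_s=0\,,\\(t+1,\,x+\alpha-1/\chi)&\mbox{if }I_s=1\,.\end{cases}
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that (\ref{eq:hyp}) holds, and that $I_s=0$ for all $s$ greater than some constant $m$. Let $\lambda\geq1$ satisfy $\lambda p_s\leq1$ for all $s$, and let $\widetilde{\PP}$ be the law of the indicators defined by $\widetilde{\PP}(I_s=1\,|\,\FF_{s-1})=\lambda p_s$. Then, for $n\in\mathbb{N}$,
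\[
\widetilde{\PP}(W>n)\geq\frac{\EE W}{\chi}\,\PP(Z_\lambda>n)-\frac{\lambda}{\chi}\,\EE\min(Z_\lambda,n)\,.
\]
\end{theorem}
\begin{proof}
Every outcome which is possible under $\widetilde{\PP}$ is possible under $\PP$. We keep the process $Y_s$ defined by $\PP$, and study it under $\widetilde{\PP}$. For $r\geq0$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:tangent}
F_{k-1}(r+\lambda\alpha)\leq F_k(r)+\alpha F_k'(r)\,.
\end{equation}
Indeed, the left-hand side is convex in $\alpha$ by Lemma \ref{lem:convex}, and the right-hand side is affine. The inequality is clear at $\alpha=0$, and is the equality (\ref{eq:keyF}) at $\alpha=1$.

Let $c_k=-F_{k-1}'(0)$, which equals $\PP(Z\geq k)$ for $k\geq1$ and is zero otherwise. Being convex and non-increasing, $F_{k-1}$ has Lipschitz constant $c_k$. With $k=n-t$, we use (\ref{eq:step}), this Lipschitz bound and (\ref{eq:tangent}), and then convexity of $F_k$, to get
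\begin{align*}
\widetilde{\EE}\left[F_{n-N_s}(\lambda Y_s)\,|\,\FF_{s-1}\right]
&=(1-\lambda p)F_k(\lambda x)+\lambda pF_{k-1}(\lambda x+\lambda\alpha-\lambda/\chi)\\
&\leq F_k(\lambda x)+\lambda p\alpha F_k'(\lambda x)+\lambda^2pc_k/\chi\\
&\leq F_{n-N_{s-1}}(\lambda Y_{s-1})+\frac{\lambda}{\chi}\,\widetilde{\EE}\left[I_sc_{n-N_{s-1}}\,|\,\FF_{s-1}\right].
\end{align*}
We take expectations and sum over $s\leq m$. Since $Y_m=0$, $F_{n-N_m}(\lambda Y_m)$ is the indicator of $\{W\leq n\}$. Also $\sum_sI_sc_{n-N_{s-1}}\leq c_1+\cdots+c_{n-1}$. Writing $a=\EE W/\chi\leq1$, so that $Y_0=a-1/\chi$, we obtain
\[
\widetilde{\PP}(W\leq n)\leq F_{n-1}(\lambda a-\lambda/\chi)+\frac{\lambda}{\chi}\sum_{k=1}^{n-1}c_k\leq F_{n-1}(\lambda a)+\frac{\lambda}{\chi}\sum_{k=1}^nc_k\,.
\]
The last sum is $\EE\min(Z,n)$, and convexity gives $F_{n-1}(\lambda a)\leq1-a+aF_{n-1}(\lambda)=1-a\PP(Z>n)$.
\end{proof}

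When $W$ may be infinite, we use the martingale $Q_s=\PP(W<\infty\,|\,\FF_s)$ in place of $M_s$.

\begin{theorem}\label{thm:super}
Let $\lambda>1$ and $\rho=\rho(\lambda)$. Suppose that $\PP(W=\infty)\leq\rho$, and that $(1-\rho)Q_s^0\leq Q_s^1\leq Q_s^0$ for all $s$. Then, for $n\in\mathbb{N}$,
\[
\PP(n<W<\infty)\geq\frac{\PP(W=\infty)}{\rho}\,\PP(n<Z_\lambda<\infty)\,.
\]
\end{theorem}
\begin{proof}
For $y\in(0,1]$ let $\Psi_k(y)=F_k(r)$, where $y=e^{-\rho r}$. Then
\[
\Psi_k'(y)=-\frac{F_k'(r)}{\rho y}\qquad\mbox{and}\qquad\Psi_k''(y)=\frac{F_k''(r)+\rho F_k'(r)}{(\rho y)^2}\geq0\,,
\]
by Lemma \ref{lem:convex}. For $(1-\rho)y\leq w\leq y$ we have
\[
\Psi_{k-1}(w)\leq\Psi_k(y)+(w-y)\Psi_k'(y)\,.
\]
As before, it is enough to check the endpoints. The case $w=y$ is clear, and the case $w=(1-\rho)y=e^{-\rho(r+\lambda)}$ is (\ref{eq:keyF}). By convexity of $\Psi_k$ it follows that, for $p\in[0,1]$,
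\[
p\Psi_{k-1}(w)+(1-p)\Psi_k(y)\leq\Psi_k(pw+(1-p)y)\,.
\]
The hypotheses give $Q_s\geq(1-\rho)^{s+1}>0$. Taking $y=Q_s^0$ and $w=Q_s^1$, we see that $\Psi_{n-N_s}(Q_s)$ is a non-negative supermartingale. On $\{W\leq n\}$ it converges almost surely to $\Psi_{n-W}(1)=1$. Write $Q_0=1-a\rho$, where $a\in[0,1]$. Fatou's lemma and convexity give
\[
\PP(W\leq n)\leq\Psi_{n-1}(1-a\rho)\leq1-a+a\Psi_{n-1}(1-\rho)=1-a\PP(Z>n)\,.
\]
Thus $\PP(W>n)\geq a\PP(Z>n)$, and we subtract $\PP(W=\infty)=a\PP(Z=\infty)$.
\end{proof}

For $\lambda<1$ we no longer have Lemma \ref{lem:convex}, and we take the convexity from the test function instead.

\begin{theorem}\label{thm:convex}
Suppose that (\ref{eq:hyp}) holds with $\chi>1$, and let $\lambda=1-1/\chi$. Then $\EE\phi(W)\leq\EE\phi(Z_\lambda)$ for every non-decreasing convex $\phi:\mathbb{R}\to\mathbb{R}$. If $\EE W=\chi$, this holds for every convex $\phi$.
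\end{theorem}
\begin{proof}
On $\mathbb{N}$, a convex function is the sum of an affine function and a non-negative combination of the functions $(\,\cdot-j)_+$. The affine part may be taken non-decreasing if $\phi$ is. It is therefore enough to treat $\phi=(\,\cdot-j)_+$.

Let $u(t,r)=\EE\phi(t+S_r)$. If $\bar{Z}$ is a further independent copy of $Z$ and $T=t+S_r$, then
\begin{equation}\label{eq:second}
u''(t,r)=\EE\left[\phi(T+Z+\bar{Z})-\phi(T+Z)-\phi(T+\bar{Z})+\phi(T)\right],
\end{equation}
so $u$ is convex in $r$. We claim that, for $x\geq0$ and $\alpha_*=(1/\chi-x)_+\leq\alpha\leq1$,
\begin{equation}\label{eq:tangent2}
u(t+1,x+\alpha-1/\chi)\leq u(t,x)+\alpha u'(t,x)\,.
\end{equation}
Once more we need only check the endpoints. At $\alpha=1$ we have the equality (\ref{eq:key}). If $x\geq1/\chi$, then $\alpha_*=0$, and the claim there follows from Jensen's inequality, because $S_x-S_{x-1/\chi}$ has mean 1 and is independent of $S_{x-1/\chi}$. If $x<1/\chi$, then at $\alpha_*$ the left-hand side is $\phi(t+1)$. The right-hand side is $\EE\phi(t+S_x+BZ)$, where $B$ is an independent Bernoulli variable with mean $\alpha_*$. Since $\EE[S_x+BZ]=\chi(x+\alpha_*)=1$, Jensen's inequality again applies.

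By (\ref{eq:step}), (\ref{eq:tangent2}) and convexity,
\[
\EE[u(N_s,Y_s)\,|\,\FF_{s-1}]\leq u(t,x)+p\alpha u'(t,x)\leq u(N_{s-1},Y_{s-1})\,.
\]
As $u$ is non-decreasing in $r$ and $Y_0\leq\lambda$, we get $\EE\phi(N_s)\leq\EE u(N_s,Y_s)\leq u(1,\lambda)=\EE\phi(Z)$. Monotone convergence completes the proof.
\end{proof}

\section{Size of a percolation cluster}\label{sec:perc}

Let $G$ be a finite or countable graph with vertex set $V$, whose edges may be directed or undirected. Each edge $e$ is open with probability $p_e$, independently of the others. Let $C(v)$ be the set of vertices which can be reached from $v$ by an open path, and define
\[
\chi=\sup_{v\in V}\EE|C(v)|\qquad\mbox{and}\qquad\theta=\sup_{v\in V}\PP(|C(v)|=\infty)\,.
\]

To write $|C(v)|$ as a sum of indicators, fix an enumeration of the edges and start with $D=\{v\}$. At step $s$, examine the first unexamined edge leading from $D$ to $V\setminus D$, and let $I_s$ indicate that it is open. If it is, add its other endpoint to $D$. If there is no such edge, put $I_s=0$. An edge which remains eligible is eventually examined, since only finitely many edges precede it. Hence $D$ increases to $C(v)$, and $W=|C(v)|$. Given $\FF_{s-1}$, the unexamined edges are independent and have their original probabilities.

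\begin{lemma}\label{lem:influence}
For this exploration, (\ref{eq:hyp}) holds if $\chi<\infty$. In all cases, $(1-\theta)Q_s^0\leq Q_s^1\leq Q_s^0$.
\end{lemma}
\begin{proof}
Condition on $\FF_{s-1}$. We may assume that $0<p_s<1$. Let $e$ be the edge examined at step $s$, and $y$ its endpoint outside $D$. Let $C^0$ and $C^1$ be the clusters of $v$ when $e$ is forced to be closed and open, respectively. Let $C'$ be the cluster of $y$ in the subgraph induced by $V\setminus D$. Then
\[
D\subseteq C^0\subseteq C^1\subseteq C^0\cup C'\,.
\]
For the last inclusion, note that an open path from $v$ to a vertex of $C^1\setminus C^0$ must make its final exit from $C^0$ along $e$, after which it avoids $D$.

No edge within $V\setminus D$ has been examined, so $|C'|$ is stochastically smaller than the unconditioned $|C(y)|$. Hence $0\leq M_s^1-M_s^0\leq\chi$. The events $\{|C^0|<\infty\}$ and $\{|C'|<\infty\}$ are decreasing, and so are positively correlated by Harris's inequality \cite{grimmett99}. This gives $Q_s^1\geq(1-\theta)Q_s^0$, while $Q_s^1\leq Q_s^0$ is clear.
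\end{proof}

The second estimate is essentially the bound on pivotality used in the proof of Lemma 8 of \cite{vanneuville23}. Together with Section \ref{sec:comparison}, Lemma \ref{lem:influence} gives the following, for which no symmetry or local finiteness is needed.

\begin{theorem}\label{thm:general}
Let $G$ have independent edges as above, and let $n\in\mathbb{N}$.
\begin{enumerate}
\item[(a)] Let $\lambda\geq1$ satisfy $\lambda p_e\leq1$ for all $e$, and let $\widetilde{\PP}$ be percolation with edge probabilities $\lambda p_e$. Then
\[
\sup_{v\in V}\widetilde{\PP}(|C(v)|>n)\geq\PP(Z_\lambda>n)-\frac{\lambda}{\chi}\,\EE\min(Z_\lambda,n)\,,
\]
where the last term is zero if $\chi=\infty$.
\item[(b)] If $0<\theta<1$ and $\lambda$ is defined by $\rho(\lambda)=\theta$, then, for every $v$,
\[
\PP(n<|C(v)|<\infty)\geq\frac{\PP(|C(v)|=\infty)}{\theta}\,\PP(n<Z_\lambda<\infty)\,.
\]
\item[(c)] If $1<\chi<\infty$ and $\lambda=1-1/\chi$, then $\EE\phi(|C(v)|)\leq\EE\phi(Z_\lambda)$ for every $v$ and every non-decreasing convex $\phi$. If $\EE|C(v)|=\chi$, this holds for every convex $\phi$.
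\end{enumerate}
\end{theorem}
\begin{proof}
Parts (b) and (c) follow from Lemma \ref{lem:influence} and Theorems \ref{thm:super} and \ref{thm:convex}. For (a), take finite subgraphs $G_j$ increasing to $G$. Let $\chi_j$ be the largest mean cluster size in $G_j$, attained at $v_j$. By monotone convergence, $\chi_j\uparrow\chi$. Apply Theorem \ref{thm:lower} to the exploration of $G_j$ from $v_j$, for which $\EE W=\chi_j$. The modified law in that theorem is the law of the same exploration with edge probabilities $\lambda p_e$. Clusters in $G_j$ are contained in those of $G$, so (a) holds with $\chi_j$ in place of $\chi$. Now let $j\to\infty$.
\end{proof}

On a transitive graph the choice of $v$ is irrelevant, and (b) and (c) are the two comparisons away from $p_c$ stated in the introduction. We turn to our main result.

\begin{theorem}\label{thm:main}
Let $G$ be infinite, connected, locally finite and vertex-transitive. For $p_c\leq p\leq1$,
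\[
\PP_p(|C|\geq n)\geq\PP(Z_{p/p_c}\geq n)\qquad\mbox{for all }n\in\mathbb{N}\cup\{\infty\}\,.
\]
In particular, $\PP_{p_c}(|C|\geq n)\geq\sqrt{2/(\pi n)}$ for all $n\in\mathbb{N}$.
\end{theorem}
\begin{proof}
Let $p_T=\inf\{p:\EE_p|C|=\infty\}$. Then $p_T\leq p_c$, and $p_T>0$ because the degree is finite. If $p_T=1$ the comparison is trivial, so suppose that $p_T<p_0<p\leq1$. Theorem \ref{thm:general}(a), with $p_e=p_0$ and $\lambda=p/p_0$, gives $\PP_p(|C|>n)\geq\PP(Z_{p/p_0}>n)$. Letting $p_0\downarrow p_T$,
\[
\PP_p(|C|>n)\geq\PP(Z_{p/p_T}>n)\,,\qquad n\in\mathbb{N}\,.
\]
Both sides are continuous in $p$, the left because it depends on finitely many edges. The inequality therefore holds also at $p=p_T$. Letting $n\to\infty$ gives $\theta(p)\geq\rho(p/p_T)$, which is positive for $p>p_T$. Hence $p_T=p_c$, and the first statement follows.

For $\lambda=1$, the Stirling bound $j!\leq\sqrt{2\pi}\,j^{j+1/2}e^{-j+1/(12j)}$ gives
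\[
q(j)\geq\frac{e^{-1/(12j)}}{\sqrt{2\pi}\,j^{3/2}}\geq\frac{1}{\sqrt{2\pi}\,j\sqrt{j+1}}\geq\sqrt{\frac{2}{\pi}}\left(\frac{1}{\sqrt{j}}-\frac{1}{\sqrt{j+1}}\right).
\]
Summing over $j\geq n$ proves the second statement.
\end{proof}

\begin{remark}\label{rem:sharp}
On the $d$-regular tree, $p_c=1/(d-1)$. If $d\to\infty$ and $dp\to\lambda$, then $\PP_p(|C|=j)\to q(j)$ for every $j$, and $\theta(p)\to\rho(\lambda)$. So Theorem \ref{thm:main} cannot be improved uniformly in $G$, for any value of $p/p_c$ or $n$. Since $\PP(Z_1\geq n)\sim\sqrt{2/(\pi n)}$, neither can the constant in (\ref{eq:crit}). Choosing $p$ on these trees to give a prescribed value of $\theta$ or $\chi$ shows, with Fatou's lemma in the second case, that parts (b) and (c) of Theorem \ref{thm:general} are also best possible for transitive graphs.
\end{remark}

For $n=\infty$ we can do better by allowing the bound to depend on $p_c$ as well as on $p/p_c$.

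\begin{theorem}\label{thm:theta}
Let $G$ be as in Theorem \ref{thm:main}, and $p_c<p<1$. Then $\theta(p)\geq\theta_*$, where $\theta_*$ is the unique root in $(0,1)$ of
\[
1-\theta_*=(1-p\theta_*)^{1/p_c}\,.
\]
\end{theorem}
\begin{proof}
The function $f(y)=(1-y)^{p_c}-1+py$ is strictly concave on $[0,1]$, with $f(0)=0$, $f'(0)>0$ and $f(1)<0$. So $\theta_*$ exists and is unique. Put $z=1-\theta_*$. If $I$ is Bernoulli with mean $p$, then $\EE z^{\alpha(I-p_c)}$ is convex in $\alpha$ and equals 1 at both $\alpha=0$ and $\alpha=1$. It is therefore at most 1 for $\alpha\in[0,1]$.

Take $G_j$, $v_j$ and $\chi_j$ as in the proof of Theorem \ref{thm:general}, with $p_e=p_c$. By (\ref{eq:crit}), $\chi_j\to\infty$. In the exploration of $G_j$ from $v_j$, the process $M_s=\EE_{p_c}[W|\FF_s]$ starts at $\chi_j$ and ends at $W$. It changes by $\chi_j\alpha_s(I_s-p_c)$ whenever an edge is examined. Hence $z^{M_s/\chi_j}$ is a supermartingale under $\PP_p$, and
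\[
z^{n/\chi_j}\,\PP_p(|C|\leq n)\leq z^{n/\chi_j}\,\PP_p(W\leq n)\leq\EE_pz^{W/\chi_j}\leq z\,.
\]
Let $j\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{remark}
When $b=1/p_c$ is an integer, $\theta_*$ is exactly the percolation probability of the rooted $b$-ary tree. In general, the inequality $f'(\theta_*)<0$ rearranges to $\theta_*>(p-p_c)/(p(1-p_c))$, so Theorem \ref{thm:theta} strictly improves the bound of \cite{dct16,dct16b}. Expanding $f$ at zero gives $\theta_*\sim2(p-p_c)/(p_c(1-p_c))$ as $p\downarrow p_c$.
\end{remark}

We end this section with a model whose edges are dependent. The FK--Ising measure on a finite undirected graph is obtained from independent percolation, with $p_e<1$, by weighting each configuration by $2$ to the power of its number of clusters. On $\mathbb{Z}^d$ we use the free measure, which is the translation-invariant, stochastically increasing limit of these measures on boxes. We refer to \cite{grimmett06} for these facts and for the Edwards--Sokal coupling, which identifies the probability that $y$ and $z$ are connected with the correlation $\langle\sigma_y\sigma_z\rangle$ in a ferromagnetic Ising model.

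We use two classical results on ferromagnetic Ising models with non-negative external fields. By Griffiths' inequalities, means and covariances of spins are non-negative, and $\langle\sigma_y\sigma_z\rangle$ is non-decreasing in the couplings. By the GHS inequality \cite{ghs70}, the covariance of two spins is non-increasing in each field.

\begin{lemma}\label{lem:ising}
For the FK--Ising measure on a finite graph, the exploration of $C(v)$ satisfies (\ref{eq:hyp}) with $\chi=\max_y\EE|C(y)|$.
\end{lemma}
\begin{proof}
Take $e$, $y$ and $D$ as in Lemma \ref{lem:influence}. Given $\FF_{s-1}$ and $I_s=0$, the remaining edges have the FK--Ising law on the graph obtained by deleting the edges found closed and contracting those found open. In this graph $D$ is a single vertex. Fixing its spin to be $+1$ gives an Ising measure $\langle\cdot\rangle$ on $V\setminus D$, with the original couplings and non-negative fields. A vertex $z\notin D$ belongs to $C(v)$ with conditional probability $\langle\sigma_z\rangle$. If instead $I_s=1$, then $y$ is contracted into $D$ as well, which amounts to conditioning this Ising measure on $\sigma_y=+1$. Therefore
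\[
M_s^1-M_s^0=\sum_{z\notin D}\left(\frac{\langle\sigma_z(1+\sigma_y)\rangle}{1+\langle\sigma_y\rangle}-\langle\sigma_z\rangle\right)
=\sum_{z\notin D}\frac{\langle\sigma_y\sigma_z\rangle-\langle\sigma_y\rangle\langle\sigma_z\rangle}{1+\langle\sigma_y\rangle}\,.
\]
Each numerator is non-negative, and the denominator is at least 1. By the GHS inequality, the numerator is at most the zero-field correlation of $y$ and $z$ on $V\setminus D$. By Griffiths' inequalities this is at most their zero-field correlation on $V$, which is $\PP(z\in C(y))$. The sum is thus at most $\EE|C(y)|$.
\end{proof}

\begin{theorem}\label{thm:ising}
For the critical free FK--Ising measure on $\mathbb{Z}^d$, $d\geq2$, and all $n\in\mathbb{N}$,
\[
\PP(|C|\geq n)\geq\PP(Z_1\geq n)\geq\sqrt{\frac{2}{\pi n}}\,.
\]
\end{theorem}
\begin{proof}
At the critical point, $\sum_z\langle\sigma_0\sigma_z\rangle=\infty$; see \cite{simon80}. Correlations in boxes increase to their infinite-volume values, so the largest mean cluster size $\chi_j$ in the box $[-j,j]^d$ tends to infinity. Apply Lemma \ref{lem:ising} and Theorem \ref{thm:lower}, with $\lambda=1$, at a vertex attaining $\chi_j$. Stochastic monotonicity and translation invariance then give $\PP(|C|>n)\geq\PP(Z_1>n)-n/\chi_j$ in infinite volume. Let $j\to\infty$.
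\end{proof}

\section{Approximation and concentration bounds}\label{sec:conc}

Throughout this section $W$ satisfies (\ref{eq:hyp}) with $\chi=(1-\lambda)^{-1}$ for some $0<\lambda<1$, and $Z=Z_\lambda$. By Lemmas \ref{lem:influence} and \ref{lem:ising}, this covers cluster sizes in any graph with independent edges and $1<\chi<\infty$, and in finite FK--Ising models with $\chi>1$.

If $\EE W=\EE Z$, Theorem \ref{thm:convex} gives $\Var(W)\leq\Var(Z)$. We first show that the difference controls the total variation distance $d_{TV}(\mathcal{L}(W),\mathcal{L}(Z))=\sup_A|\PP(W\in A)-\PP(Z\in A)|$. This is a Borel analogue of the Poisson approximation for negatively related indicators in Corollary 2.C.2 of \cite{barbour92}. Unlike the Stein bound of \cite{ds19}, it needs the hypothesis (\ref{eq:hyp}). In return, it is explicit in two moments for every $\lambda<1$.

\begin{theorem}\label{thm:tv}
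Suppose that (\ref{eq:hyp}) holds and $\EE W=\chi=(1-\lambda)^{-1}$. Then
\[
d_{TV}(\mathcal{L}(W),\mathcal{L}(Z))\leq3(1-\lambda)^2\left(\frac{\lambda}{(1-\lambda)^3}-\Var(W)\right).
\]
\end{theorem}
\begin{proof}
Let $u(t,r)=\PP(t+S_r\in A)$. Formula (\ref{eq:second}), with the indicator of $A$ in place of $\phi$, shows that $|u''|\leq2$. By (\ref{eq:key}) and its derivative, $u(t+1,x+\lambda)=u(t,x)+u'(t,x)$ and $|u'(t+1,x+\lambda)-u'(t,x)|\leq2$. Since $x+\alpha-1/\chi=x+\lambda-(1-\alpha)$, Taylor's theorem gives
\begin{align*}
|u(t+1,x+\alpha-1/\chi)-u(t,x)-\alpha u'(t,x)|&\leq2(1-\alpha)+(1-\alpha)^2\leq3(1-\alpha^2)\,,\\
|u(t,x+p\alpha)-u(t,x)-p\alpha u'(t,x)|&\leq p^2\alpha^2\,.
\end{align*}
With (\ref{eq:step}), these imply that
\[
\left|\EE[u(N_s,Y_s)\,|\,\FF_{s-1}]-u(N_{s-1},Y_{s-1})\right|\leq3\left(p_s-p_s(1-p_s)\alpha_s^2\right).
\]
We have $u(N_0,Y_0)=u(1,\lambda)=\PP(Z\in A)$. Also $(N_s,Y_s)\to(W,0)$ almost surely, so $\EE u(N_s,Y_s)\to\PP(W\in A)$. Finally, $\sum_s\EE p_s=\chi-1$, and orthogonality of the increments of $M$ gives $\sum_s\EE[p_s(1-p_s)\alpha_s^2]=\Var(W)/\chi^2$. Summing over $s$,
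\[
|\PP(W\in A)-\PP(Z\in A)|\leq3\left(\chi-1-\frac{\Var(W)}{\chi^2}\right),
\]
which is the stated bound.
\end{proof}

Next we show that, beyond the scale of its exponential decay, the tail of the Borel distribution bounds that of $W$ up to an absolute constant.

\begin{theorem}\label{thm:tail}
Suppose that (\ref{eq:hyp}) holds with $\chi=(1-\lambda)^{-1}$, and let $\gamma=\lambda-1-\log\lambda$. For every integer $n\geq2/\gamma$,
\[
\PP(W\geq n)\leq\frac{5\,n^{-3/2}e^{-\gamma n}}{\lambda(1-e^{-\gamma})}\leq45\,\PP(Z\geq n)\,.
\]
\end{theorem}
\begin{proof}
The bounds $\sqrt{2\pi}\leq j!\,e^jj^{-j-1/2}\leq e$ give
\begin{equation}\label{eq:stirling}
\frac{j^{-3/2}e^{-\gamma j}}{\lambda e}\leq q(j)\leq\frac{j^{-3/2}e^{-\gamma j}}{\lambda\sqrt{2\pi}}\,.
\end{equation}
Let $\ell=\lceil1/\gamma\rceil$. Then $n-\ell+1\geq n/2$, $e^{\gamma(\ell-1)}\leq e$ and $\ell(1-e^{-\gamma})\geq1-e^{-\gamma\ell}\geq1-e^{-1}$. Theorem \ref{thm:convex}, applied to $\phi(x)=(x-n+\ell)_+/\ell$, gives
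\[
\PP(W\geq n)\leq\frac{1}{\ell}\sum_{i\geq1}i\,q(n-\ell+i)
\leq\frac{(n/2)^{-3/2}e^{-\gamma(n-\ell+1)}}{\lambda\sqrt{2\pi}\,\ell(1-e^{-\gamma})^2}
\leq\frac{2^{3/2}e}{\sqrt{2\pi}(1-e^{-1})}\cdot\frac{n^{-3/2}e^{-\gamma n}}{\lambda(1-e^{-\gamma})}\,.
\]
The numerical factor is less than 5. Summing the lower bound in (\ref{eq:stirling}) over $n\leq j<2n$,
\[
\PP(Z\geq n)\geq\frac{1-e^{-2}}{2^{3/2}e}\cdot\frac{n^{-3/2}e^{-\gamma n}}{\lambda(1-e^{-\gamma})}\,,
\]
and here the numerical factor exceeds $1/9$.
\end{proof}

\begin{remark}
The corresponding bound of Aizenman and Newman \cite{an84} is $\PP(|C|\geq n)\leq(e/n)^{1/2}e^{-n/(2\chi^2)}$ for $n\geq\chi^2$. Their exponential rate is the first term of $\gamma=\sum_{k\geq2}1/(k\chi^k)$. By Remark \ref{rem:sharp}, no bound for cluster sizes which depends only on $\chi$ and $n$ can improve on Theorem \ref{thm:tail} by more than a factor of 45.
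\end{remark}

\end{document}
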